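# Global Convergence of Gradient Descent for Deep Linear Residual Networks of Arbitrary Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** A narrow hidden layer makes the training of a deep linear network a rank-constrained problem, which is non-convex even in function space. We prove that plain gradient descent solves this problem for arbitrary data and arbitrary layer widths. The starting point is a zero-asymmetric (ZAS) initialization with one random layer. At unit scale, and once the depth $L$ passes a threshold, gradient descent finds an $\varepsilon$-optimal point in $O(L\log(1/\varepsilon))$ iterations. The factor $L$ is optimal for this initialization when there is a bottleneck. With two scale parameters, convergence holds at every depth $L\ge2$, in a polynomial number of iterations that does not depend on $L$. The proof shows that depth by itself turns gradient descent into a power method.

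## 1 Introduction

Gradient descent trains deep networks in spite of their non-convex losses. When a network is too narrow to keep every feature of the data, it must also decide which ones to keep. The simplest model with both difficulties is the deep linear network
$$f(x)=W_LW_{L-1}\cdots W_1x$$
with a *bottleneck*, that is, a hidden layer narrower than the input and the output. Linear autoencoders and reduced-rank regression are special cases.

All local minima of this model are global [3, 14], but this gives no bound on the training time. Shamir [23] proved that standard initializations can need $\exp(\Omega(L))$ iterations. Wu, Wang and Ma [25] removed this obstacle with the ZAS initialization, in which one end layer is zero and the others are the identity. They obtained convergence in $O(L^3\log(1/\varepsilon))$ iterations for whitened data, provided that there is no bottleneck.

Their proof uses conserved quantities to bound the gradient from below by the loss. With a bottleneck of width $k$, conserved quantities cannot give such a bound. Every choice of $k$ principal directions gives a critical point, so gradient descent may have to pass exponentially many saddle values. We show that it does so efficiently.

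**Our contributions.** We put the zero at the input layer and a random orthonormal frame at the output layer. All layers are trained with one constant learning rate, without noise, projection or regularization.

- At unit scale, gradient descent reaches a global optimum in $O(L\log(1/\varepsilon))$ iterations for all sufficiently large $L$ (Theorem 4.2). There is no assumption on the data or the widths. The depth threshold is polynomial in the parameters of the data defined in Section 2.
- After rescaling the layers, convergence holds for every $L\ge2$ (Theorem 4.3). The number of iterations is polynomial. It does not depend on the depth, the hidden widths, the input dimension or the sample size.
- With a bottleneck, $\Omega(L)$ iterations are necessary at unit scale for every stable learning rate (Proposition 5.1).

### 1.1 Related work

**Networks without a bottleneck.** Rates are known under conditions on the target or the initial loss [2, 5], for wide networks [7, 11], and for residual or imbalanced initializations [18, 25, 28, 29]. These proofs keep the trajectory in a region where a Polyak–Łojasiewicz inequality holds. Our starting point is [25]. The invariant matrices go back to [1], and we bound their discrete drift by the decrease of the loss, as in [12].

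**Networks with a bottleneck.** The landscape is described in [3, 14] and, for general data, in [16]. Bah, Rauhut, Terstiege and Westdickenberg [4] prove that gradient flow almost surely converges to a minimizer among matrices of *some* rank $j\le k$. This is extended to gradient descent in [20]. These results give no rate, and they give $j=k$ only for two layers; see also [6]. Eftekhari [8] treats a layer of width one. Quantitative results for two-layer matrix factorization include [13, 24, 27], and [24] also uses very unequal factors. We know of no earlier global convergence rate for gradient descent with general depth, bottleneck and data.

**Subspace iteration.** Our limiting dynamics is Oja's flow [22, 26], obtained by eliminating a least-squares variable as in [9]. Its perturbation analysis follows the idea of the noisy power method [10]. The main new step, Lemma 4.7, shows that depth performs this elimination without any tuning.

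## 2 Preliminaries

Let $X\in\mathbb R^{d_0\times n}$ and $Y\in\mathbb R^{d_L\times n}$ be the data, and let $W_l\in\mathbb R^{d_l\times d_{l-1}}$, where $L\ge2$. Put $\Sigma=XX^{\mathsf T}$ and $\Phi=YX^\dagger$, and write $W_{j:i}=W_j\cdots W_i$. Up to an additive constant, the loss $\frac12\|W_{L:1}X-Y\|_F^2$ equals
$$\mathcal R=\tfrac12\|F-Z\|_F^2,\qquad F=W_{L:1}\Sigma^{1/2},\quad Z=\Phi\Sigma^{1/2}.\tag{2.1}$$
Gradient descent is the iteration
$$W_l(t+1)=W_l(t)-\eta\nabla_l(t),\qquad \nabla_l=W_{L:l+1}^{\mathsf T}(F-Z)\Sigma^{1/2}W_{l-1:1}^{\mathsf T}.\tag{2.2}$$

Multiplying $X$ and $Y$ by a common factor only changes $\eta$, so we take $\|\Sigma\|_2=1$. Let $1/\kappa$ be the smallest nonzero eigenvalue of $\Sigma$, and put
$$d=d_L,\qquad k=\min\{d_1,\dots,d_L\},\qquad \rho=\|Z\|_F,\qquad M=ZZ^{\mathsf T}.$$
If $\rho=0$, the zero network is optimal, so assume $\rho>0$. Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $M$, and set $\lambda_{d+1}=0$. By the Eckart–Young theorem, the minimum of $\mathcal R$ is $\mathcal R^*=\frac12\sum_{i>k}\lambda_i$. We measure the excess loss relative to the loss of the zero network:
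$$\mathcal E=2(\mathcal R-\mathcal R^*)/\rho^2 .$$

Two spectral parameters appear in the bounds. With $\mu=(\lambda_k+\lambda_{k+1})/2$, they are
$$\Delta=\min_{i\le d:\ \lambda_i\ne\mu}\frac{|\lambda_i-\mu|}{\rho^2},\qquad
\Gamma=\min\Big\{2^k,\ \max_{1\le i<k}\frac{\rho^2}{\lambda_i-\lambda_{i+d-k+1}}\Big\}.$$
A minimum or maximum over an empty set is $1$. For all data, $\Delta>0$ and $\Gamma<\infty$. The parameter $\Gamma$ is large only if $d-k+2$ eigenvalues nearly coincide. If $2k\le d+1$, then $\Gamma\le\rho^2/(\lambda_k-\lambda_{k+1})$.

**Notations.** The letters $c,C$ denote positive absolute constants. We write $\operatorname{poly}(x_1,\dots,x_j)$ for a quantity of the form $C(2+x_1+\dots+x_j)^C$. The value of a variable $A$ after one more iteration is $A^+$. Matrix error terms are measured in the Frobenius norm.

## 3 Zero-asymmetric initialization for narrow networks

**Definition.** Let $U\in\mathbb R^{d\times k}$ be uniformly distributed among matrices with orthonormal columns. The *ZAS initialization with scales* $a,b>0$ is
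$$W_1(0)=0,\qquad W_l(0)=a\begin{pmatrix}I_k&0\\0&0\end{pmatrix}\ \ (1<l<L),\qquad W_L(0)=b\,(U\ \ 0).\tag{3.1}$$
We call $a=b=1$ the *unit scale*.

At unit scale, (3.1) uses no information about the data. If $\Sigma=I$, transposing the network reverses the order of its layers. Our results then also apply to the orientation of [25], where the zero is at the output.

A hidden unit whose incoming and outgoing weights vanish never changes. Also, the rows of $W_1$ stay in the range of $\Sigma$. We therefore assume from now on that all hidden widths equal $k$ and that $\kappa^{-1}I\preceq\Sigma\preceq I$.

Let $P$ be the orthogonal projector onto the range of $W_L$. Define
$$E=PZ-F,\qquad g(P)=\rho^{-2}\Big(\sum_{i\le k}\lambda_i-\operatorname{tr}PM\Big).$$
We call $E$ the *lag*. Since $PF=F$,
$$\mathcal E=g(P)+\|E\|_F^2/\rho^2.\tag{3.2}$$
Thus $g$ measures the choice of subspace, and $E$ measures the fit inside it.

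**Understanding the role of depth.** Some randomness is necessary. If $k<d$ and $U$ is fixed, there are data with $U^{\mathsf T}Z=0$, and then (3.1) is a suboptimal critical point.

To see what depth adds, consider gradient flow for a scalar network at unit scale. It preserves $w_l^2=1+w_1^2$ for $l\ge2$, so the network represents $\pm w_1(1+w_1^2)^{(L-1)/2}$. When this is of order one, $w_1^2$ is of order $(\log L)/L$. The output layer then has almost its initial norm, while the product of the layers above the first is of order $\sqrt{L/\log L}$. This suggests that $W_L$ stays nearly orthonormal and that the lag is removed much faster than $P$ moves. The next section proves both facts.

## 4 Main results

We begin with the continuous-time equation that governs the subspace. We then state the theorems for gradient descent and derive them from five lemmas, which are proved in the appendix.

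### 4.1 Continuous-time dynamics

Substituting $E=0$ and $W_L^{\mathsf T}W_L=I$ into the gradient flow of $W_L$ gives Oja's flow
$$\dot P=\mathcal O(P),\qquad \mathcal O(P)=(I-P)MP+PM(I-P).\tag{4.1}$$
Its solution at time $\tau$ is the projector onto the range of $e^{\tau M}U$. No whitening is needed for this, because the zero is at the input side.

Work in an eigenbasis of $M$, and split the coordinates into the first $k$ and the rest. If the block $P_{11}$ is invertible, put
$$T=P_{21}P_{11}^{-1},\qquad V(P)=\tfrac12\|T\|_F^2 .$$
The range of $P$ is then that of $\binom{I}{T}$, and $P_{11}=(I+T^{\mathsf T}T)^{-1}$. If $k=d$, we set $V=0$.

**Lemma 4.1.** *Let $P$ be an orthogonal projector of rank $k$.*

1. *If $P_{11}$ is invertible, then $dV(P)[\mathcal O(P)]\le-\rho^2g(P)$.*
2. *If $g(P)\le\Delta/2$, then $g(P)\le 4\Delta^{-1}\rho^{-4}\|(I-P)MP\|_F^2$.*

*Proof.* Write $M-\mu I=M_+-M_-$ for the positive and negative parts. Then
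$$\rho^2g(P)=\operatorname{tr}[M_+(I-P)]+\operatorname{tr}[M_-P].\tag{4.2}$$

(1) The solution of (4.1) satisfies $\dot T_{ij}=(\lambda_i-\lambda_j)T_{ij}$ for $j\le k<i$. Hence $\dot V=-\sum(\lambda_j-\lambda_i)T_{ij}^2$. Since $I-P_{11}\preceq T^{\mathsf T}T$ and $P_{22}\preceq TT^{\mathsf T}$, the right side of (4.2) is at most $\sum(\lambda_j-\lambda_i)T_{ij}^2$.

(2) Let $J=\{i:\lambda_i>\mu\}$, and let $A$ be the $J\times J$ block of $I-P$. By (4.2), $\|A\|_2\le g/\Delta\le1/2$, so $A\preceq2(A-A^2)$. Since $P^2=P$, we have $(A-A^2)_{ii}=\sum_{j\notin J}P_{ij}^2$. Therefore
$$\operatorname{tr}[M_+(I-P)]\le2\sum_{i\in J,\,j\notin J}(\lambda_i-\mu)P_{ij}^2\le\frac{2}{\Delta\rho^2}\sum_{i\in J,\,j\notin J}(\lambda_i-\lambda_j)^2P_{ij}^2 .$$
The same argument applies to $M_-$ and $P$, with a disjoint set of pairs $(i,j)$. Finally, $\sum_{i,j}(\lambda_i-\lambda_j)^2P_{ij}^2=2\|(I-P)MP\|_F^2$. ∎

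### 4.2 Discrete-time gradient descent

Fix $\varepsilon_0,\delta\in(0,1)$. Below, $c_0$ is a small absolute constant.

**Theorem 4.2 (Unit scale).** *There is $\mathsf P=\operatorname{poly}(d,\kappa,\rho,1/\rho,\Gamma,1/\varepsilon_0,1/\delta)$ with the following property. Let $L\ge\mathsf P$, and run gradient descent from (3.1) with*
$$a=b=1,\qquad \eta=\frac{c_0}{4L(1+\kappa\rho^2)}.$$
*With probability at least $1-\delta$, we have $\mathcal E(t)\le\varepsilon_0$ for all $t\ge t_0=\lceil\mathsf PL\rceil$. If $\varepsilon_0\le\Delta/2$, then on the same event*
$$\mathcal E(t)\le\big(1-c\eta\Delta\min\{\rho^2,1/\kappa\}\big)^{t-t_0},\qquad t\ge t_0 .$$

Take $\varepsilon_0=\Delta/2$. The threshold is then independent of the final accuracy $\varepsilon$, and $O(L\log(1/\varepsilon))$ iterations suffice.

**Theorem 4.3 (Every depth).** *There is $\mathsf P=\operatorname{poly}(d,\kappa,1/\varepsilon_0,1/\delta)$ with the following property. Let $L\ge2$ and $K\ge\mathsf P$, and run gradient descent from (3.1) with*
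$$a=(LK\rho)^{1/L},\qquad b=\frac a{\sqrt L},\qquad \eta=\frac{c_0\,a^2}{2LK^2\rho^2}.$$
*With probability at least $1-\delta$, we have $\mathcal E(t)\le\varepsilon_0$ for all $t\ge t_0=\lceil\mathsf PK^2\rceil$. If $\varepsilon_0\le\Delta/2$, then on the same event*
$$\mathcal E(t)\le(1-c\Delta/K^2)^{t-t_0},\qquad t\ge t_0 .$$

With $K=\mathsf P$, the choice $\varepsilon_0=\varepsilon$ gives $\operatorname{poly}(d,\kappa,1/\varepsilon,1/\delta)$ iterations, with no spectral gap. The choice $\varepsilon_0=\Delta/2$ gives $\operatorname{poly}(d,\kappa,1/\Delta,1/\delta)\log(2/\varepsilon)$ iterations.

#### 4.2.1 Overview of the proof

We first rescale. Divide $W_l$ by $a$ for $l<L$, divide $W_L$ by $b$, and divide $Z$ by $s=a^{L-1}b$. This does not change $\mathcal E$, $\Delta$ or $\Gamma$. The new network starts at unit scale. Its layers $l<L$ have learning rate $\eta s^2/a^2$, and the rate of its last layer is larger by the factor $m=a^2/b^2$.

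In the lemmas, $W_l$, $Z$, $\rho$ and $\eta$ refer to the rescaled problem. Thus
$$W_l^+=W_l-m_l\eta\nabla_l,\qquad m_L=m,\qquad m_l=1\ \ (l<L).$$
Put
$$\phi=2\sqrt\kappa\,\rho,\qquad S=1+L\phi^2,\qquad h=m\eta\rho^2,\qquad \mathcal G=\sum_lm_l\|\nabla_l\|_F^2 .$$
Define $\beta>0$ by $\beta^2(1+\beta^2)^{L-2}=2\phi^2$. Considering separately the cases $L\beta^2\le1$ and $L\beta^2>1$ gives
$$(1+\beta^2)^{L-2}\le3S,\qquad\text{and hence}\qquad \frac{2\phi^2}{3S}\le\beta^2\le2\phi^2.\tag{4.3}$$
Lemmas 4.4–4.7 assume
$$1\le m\le L,\qquad m\beta^2\le1,\qquad \eta\le c_0/S.\tag{4.4}$$

**Lemma 4.4.** *The following hold at every iteration.*

- **Weight bounds.** *We have $\|W_1\|_2\le\beta$, and for $l\ge2$,*
$$\|W_l^{\mathsf T}W_l-I\|_2\le2m_l\beta^2,\qquad \sigma_{\min}^2(W_{L:l})\ge\tfrac12 .\tag{4.5}$$
- **Descent.** *We have $\|F^+-F\|_F\le C\eta\sqrt{S\mathcal G}$, and*
$$\mathcal R^+\le\mathcal R-\frac\eta2\sum_{l<L}\|\nabla_l\|_F^2-m\eta\Big(1-\frac m{2L}\Big)\|\nabla_L\|_F^2\le\mathcal R-\frac\eta2\mathcal G.\tag{4.6}$$
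- **Gradient bound.** *We have $\|E\|_F^2\le2\kappa\|\nabla_1\|_F^2$.*
- **Motion of the subspace.** *We have $h\le m\beta^2$, and, with an absolute implied constant,*
$$P^+=P+m\eta\big[(I-P)ZF^{\mathsf T}+FZ^{\mathsf T}(I-P)\big]+O(hm\beta^2).\tag{4.7}$$

By (4.6), $\sum_t\eta\mathcal G(t)\le\rho^2$. The *accumulated lag* therefore satisfies
$$\ell(t):=m\eta\sum_{j<t}\|E(j)\|_F^2\le2\kappa m\rho^2.\tag{4.8}$$
If $\ell$ is small, then (4.7) is close to an Euler step for (4.1).

**Lemma 4.5 (Global phase).** *Suppose that $V(P(0))+2\le\Theta$, and put $t_*=\lceil\Theta/(\varepsilon_0h)\rceil$. There is $\mathsf P_1=\operatorname{poly}(d,\Theta,1/\varepsilon_0)$ such that $m\beta^2+\ell(t_*)\le1/\mathsf P_1$ implies $\mathcal E(t_*)\le\varepsilon_0$.*

**Lemma 4.6 (Local phase).** *If $\mathcal E\le\Delta/2$, then $\mathcal E^+\le(1-c\eta\Delta\min\{m\rho^2,1/\kappa\})\,\mathcal E$.*

At unit scale the bound (4.8) is not small, and we must use depth. Let $\alpha_1\ge\dots\ge\alpha_k$ be the eigenvalues of $M$ compressed to the range of $P$, the *Ritz values*. Let $\gamma$ be the minimum of $1$ and the initial gaps $\alpha_i(0)-\alpha_{i+1}(0)$, $i<k$.

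**Lemma 4.7 (Depth removes the lag).** *Let $m=1$, $\eta\le1/L$ and $\log(3S)\le L-2$. If $\eta t_*\le\tau$, then*
$$\ell(t_*)\le\operatorname{poly}\big(d,\kappa,\rho,\tau,\min\{2^k,1/\gamma\}\big)\,L^{-1/5}.$$

The idea is a conflict between two monotonicities. At most iterations, $\|E\|_F^2$ is close to a sum of some of the Ritz values. Up to small errors, the Ritz values never decrease, whereas $\|E\|_F^2$ decreases at a definite rate. So a large lag cannot stay near any one such sum for long.

**Lemma 4.8 (Random frame).** *With probability at least $1-\delta$, we have $V(P(0))\le\operatorname{poly}(d,1/\delta)$ and, if $k\ge2$,*
$$\min_{i<k}\big(\alpha_i(0)-\alpha_{i+1}(0)\big)\ge\frac{\min_{i<k}(\lambda_i-\lambda_{i+d-k+1})}{\operatorname{poly}(d,1/\delta)}.$$

Both proofs below take place on this event, with $\Theta=\operatorname{poly}(d,1/\delta)$.

*Proof of Theorem 4.2.* No rescaling is needed, and $m=1$. The learning rate satisfies $\eta\le\min\{c_0/S,1/L\}$. For $L\ge\mathsf P$ we have $\log(3S)\le L-2$, so (4.3) gives
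$$\beta^2\le\frac{2\log(3S)}{L-2}.\tag{4.9}$$
Thus (4.4) holds when $\mathsf P$ is large enough.

The time $t_*$ of Lemma 4.5 satisfies $\eta t_*\le(\Theta/\varepsilon_0+1)/\rho^2$. Lemma 4.8 gives $\min\{2^k,1/\gamma\}\le\operatorname{poly}(d,1/\delta,1/\rho)\,\Gamma$. By (4.9) and Lemma 4.7, we can choose $\mathsf P$ so that $\beta^2+\ell(t_*)\le1/\mathsf P_1$ and $t_*\le\mathsf PL$. Lemma 4.5 now gives $\mathcal E(t_*)\le\varepsilon_0$. The loss is monotone by (4.6), and Lemma 4.6 gives the linear rate. ∎

*Proof of Theorem 4.3.* Here $s=\sqrt L\,K\rho$ and $m=L$. After rescaling, $m\rho^2=K^{-2}$ and $\eta=c_0/2$. For $K^2\ge8\kappa$ we have $S\le2$ and $m\beta^2\le8\kappa/K^2\le1$, so (4.4) holds. By (4.8), $\ell(t)\le2\kappa/K^2$ for all $t$. Lemma 4.5 therefore applies once $K^2\ge10\kappa\mathsf P_1$, with $h=c_0/(2K^2)$. Monotonicity and Lemma 4.6 finish the proof. ∎

*Remark.* (1) In Theorem 4.2 the network moves far from its initialization. Once $\|F\|_2$ is of order one, (4.9) forces $\|W_{L-1:2}\|_2=\Omega(\sqrt{L/\log L})$.

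(2) Fix the data and any frame $U$. Equation (4.7), Lemma 4.7 and Gronwall's inequality show that $P(\lfloor\tau/\eta\rfloor)$ converges to the solution of (4.1) as $L\to\infty$. In this sense a very deep ZAS network runs the power method on $M$.

## 5 Dependence on the depth

If $k<d$ and $M$ is not a multiple of the identity, then $g_0=g(UU^{\mathsf T})$ is almost surely positive. The factor $L$ in Theorem 4.2 is then unavoidable.

**Proposition 5.1.** *Let $a=b=1$. Suppose that the loss never exceeds its initial value, and that $\eta\,\lambda_{\max}(\nabla^2\mathcal R)\le2$ at some global minimizer of the width-$k$ network. Then*
$$\mathcal E(t)\ge g_0/2\qquad\text{for all}\quad t\le c\,g_0L\min\{\lambda_1,1/\kappa\}/\rho^2 .$$

*Proof.* We first bound the Hessian from below, following [17, 19]. At a global minimizer, $F$ is a truncated singular value decomposition of $Z$. Let $y,x$ be its top left and right singular vectors. Put $x_l=W_{l:1}\Sigma^{1/2}x$ and $y_l=W_{L:l+1}^{\mathsf T}y$, so that $y_l^{\mathsf T}x_l=\sqrt{\lambda_1}$.

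Move the weights in the direction $v=(y_lx_{l-1}^{\mathsf T})_{l\le L}$, which is the gradient of $y^{\mathsf T}Fx$. If $F\ne Z$, then $F$ has rank $k$, and the perturbed output layer has its range inside the range of $F$. So in every case the change of $F$ is orthogonal to $Z-F$. It follows that $\nabla^2\mathcal R[v,v]=\|dF[v]\|_F^2\ge\|v\|^4$. By the inequality of arithmetic and geometric means,
$$\frac2\eta\ge\|v\|^2=\sum_l\|y_l\|^2\|x_{l-1}\|^2\ge L\big(\lambda_1^{L-1}/\kappa\big)^{1/L}\ge L\min\{\lambda_1,1/\kappa\}.$$

Next, $\nabla_LW_L^{\mathsf T}=(F-Z)F^{\mathsf T}$. While $\|W_L-U\|_F\le1/2$, this gives $\|\nabla_L\|_F\le4\rho^2$. In the same region, $|g(P)-g_0|\le\|P-UU^{\mathsf T}\|_F\le C\|W_L-U\|_F$. Hence $g(P)\ge g_0/2$ for $t\le cg_0/(\eta\rho^2)$, and (3.2) completes the proof. ∎

## 6 Conclusion

A zero-asymmetric initialization makes gradient descent globally convergent on linear networks of every shape, with polynomial bounds. This includes networks that must select a subspace. At unit scale, depth supplies the separation of time scales that the proof needs.

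We have not optimized the degrees of the polynomials. We also leave open whether the unit scale gives a polynomial bound below the depth threshold. Our results do not decide the conjecture of [4] about almost every initialization. Nonlinear networks with zero-initialized blocks [15] are a natural next case.

## A Proofs for discrete-time gradient descent

Sections A.1 and A.2 prove Lemma 4.4 by induction. Whenever $\mathcal R\le\mathcal R(0)$, we have
$$\|Z-F\|_F\le\rho,\qquad \|E\|_F\le\rho,\qquad \|F\|_F\le2\rho,\qquad \|W_{L:1}\|_F\le\phi .$$

### A.1 Invariant matrices

Put $A_1=W_1W_1^{\mathsf T}$ and $A_l=W_lW_l^{\mathsf T}-I$ for $1<l<L$. Define
$$D_l=m_{l+1}^{-1}\big(W_{l+1}^{\mathsf T}W_{l+1}-I\big)-A_l,\qquad \xi=\sum_{l=1}^{L-1}\|D_l\|_2 .$$
All $D_l$ vanish at initialization. Since $W_{l+1}^{\mathsf T}\nabla_{l+1}=\nabla_lW_l^{\mathsf T}$, the terms linear in $\eta$ cancel, and
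$$D_l^+-D_l=\eta^2\big(m_{l+1}\nabla_{l+1}^{\mathsf T}\nabla_{l+1}-\nabla_l\nabla_l^{\mathsf T}\big).$$

Assume that (4.6) holds at all earlier iterations. Then $\mathcal R\le\mathcal R(0)$. By (4.3) and (4.4),
$$\xi\le2\eta^2\sum_{j<t}\mathcal G(j)\le2\eta\rho^2\le\min\{1/(4L),\,\beta^2\}.\tag{A.1}$$
The last inequality also gives $h\le m\beta^2$.

The hidden matrices are square. Applying Weyl's inequality layer by layer, the ordered eigenvalues of $m_l^{-1}(W_l^{\mathsf T}W_l-I)$ are within $\xi$ of those of $W_1W_1^{\mathsf T}$, for every $l\ge2$. In particular,
$$\sigma_{\min}^2(W_{L:l})\ge(1-m\xi)(1-\xi)^{L-2}\ge9/16 .$$

We next bound $\sigma=\|W_1\|_2$, assuming $\sigma>0$. Let $x$ be a top right singular vector of $W_1$. Put $x_l=W_{l:1}x$ and $r_l=\|x_{l+1}\|^2/\|x_l\|^2$. If $L\ge3$, then $r_1\ge1+\sigma^2-\|D_1\|_2$. For $2\le l\le L-2$, the inequality $\|W_l^{\mathsf T}x_l\|\,\|x_{l-1}\|\ge\|x_l\|^2$ gives
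$$r_l\ge\frac{\|W_l^{\mathsf T}x_l\|^2}{\|x_l\|^2}-\|D_l\|_2\ge r_{l-1}-\|D_l\|_2 .$$
Thus, for every $L\ge2$,
$$\phi^2\ge\|x_L\|^2\ge(1-m\xi)\,\sigma^2(1+\sigma^2-\xi)^{L-2}\ge\tfrac9{16}\sigma^2(1+\sigma^2)^{L-2}.$$
This proves $\sigma\le\beta$. The eigenvalue comparison and (A.1) now give (4.5).

The range of $W_{L:2}$ is that of $P$, so $\nabla_1=-W_{L:2}^{\mathsf T}E\Sigma^{1/2}$. The gradient bound follows.

### A.2 One-step analysis

Put $\Lambda=(1+\beta^2+\xi)^{(L-2)/2}$. The product of the operator norms of any set of layers with $l\ge2$ is at most $2\Lambda$. Moreover, $\Lambda^2\le CS$ and $\beta\Lambda\le C\phi$. Hence $\|\nabla_1\|_F\le2\Lambda\rho$ and $\|\nabla_l\|_F\le2\beta\Lambda\rho$ for $l\ge2$, which gives $\mathcal G\le CS\rho^2$. Define
$$Q=\sum_{l<L}\|\nabla_l\|_F^2+\frac{m^2}L\|\nabla_L\|_F^2\le\mathcal G,\qquad u_1=\eta\|\nabla_1\|_F,\qquad u=\eta\sum_{l\ge2}m_l\|\nabla_l\|_F .$$
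Then $u_1\le\eta\sqrt Q$ and $u\le\eta\sqrt{2LQ}\le C\eta S\le1$.

Expand the product $W_{L:1}^+$ in the increments of the layers. The terms with at least one increment have total norm at most
$$2\Lambda\big[u_1e^u+\beta(e^u-1)\big]\le C\eta\sqrt{SQ}.$$
This bounds $\|F^+-F\|_F$. The terms with at least two increments have total norm at most
$$2\Lambda\big[u_1(e^u-1)+\beta(e^u-1-u)\big]\le C\eta^2\sqrt{LS}\,Q .$$
Since $\rho\sqrt{LS}\le S$, expanding the square loss gives
$$\mathcal R^+\le\mathcal R-\eta\mathcal G+C\eta^2SQ\le\mathcal R-\eta\mathcal G+\tfrac\eta2Q$$
for $c_0$ small enough. This is (4.6), and the induction is complete.

It remains to prove (4.7). Since $W_{L-1:1}=W_L^\dagger W_{L:1}$,
$$W_L^+-W_L=m\eta(Z-F)F^{\mathsf T}(W_L^\dagger)^{\mathsf T},$$
and this has norm at most $3h\le3c_0$. The map $W\mapsto WW^\dagger$ has bounded second derivative on matrices with singular values in $[1/2,2]$. Its first derivative at $W_L$ in a direction $H$ is $(I-P)HW_L^\dagger$ plus its transpose. Finally, (4.5) gives $\|(W_L^\dagger)^{\mathsf T}W_L^\dagger-P\|_2\le Cm\beta^2$. Together with $PF=F$ and $h\le m\beta^2$, this proves (4.7). ∎

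### A.3 The global and local phases

*Proof of Lemma 4.5.* Substituting $F=PZ-E$ into (4.7) gives
$$P^+=P+h\rho^{-2}\mathcal O(P)+O\big(h(\|E\|_F/\rho+m\beta^2)\big).$$
Suppose that $V(P)\le\Theta$, so that $\|P_{11}^{-1}\|_2\le1+2\Theta$. The step has length at most $Ch\le C/\mathsf P_1$. Hence the first two derivatives of $\frac12\|P_{21}P_{11}^{-1}\|_F^2$ are at most $\operatorname{poly}(d,\Theta)$ on the segment from $P$ to $P^+$. Lemma 4.1(1) and $h\le m\beta^2$ give
$$V^+\le V-hg+\operatorname{poly}(d,\Theta)\,h\big(\|E\|_F/\rho+m\beta^2\big).$$

We have $ht_*\le2\Theta/\varepsilon_0$. By Cauchy–Schwarz, the error terms sum to at most
$$\operatorname{poly}(d,\Theta)\Big(\sqrt{ht_*\,\ell(t_*)}+ht_*\,m\beta^2\Big)\le1$$
when $\mathsf P_1$ is large enough. By induction, $V\le V(P(0))+1\le\Theta$ up to time $t_*$. Summing and using (3.2),
$$\sum_{t<t_*}h\,\mathcal E(t)\le V(P(0))+1+\ell(t_*)\le\Theta .$$
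Since $\mathcal E$ is non-increasing, $\mathcal E(t_*)\le\Theta/(ht_*)\le\varepsilon_0$. ∎

*Proof of Lemma 4.6.* We have
$$(I-P)MP=-(I-P)\nabla_LW_L^{\mathsf T}+(I-P)ZE^{\mathsf T}.$$
Lemma 4.1(2) and the gradient bound give
$$2(\mathcal R-\mathcal R^*)=\rho^2g+\|E\|_F^2\le\frac C\Delta\Big(\frac{\|\nabla_L\|_F^2}{\rho^2}+\|E\|_F^2\Big)\le\frac C\Delta\Big(\frac1{m\rho^2}+\kappa\Big)\mathcal G .$$
Now apply (4.6). ∎

### A.4 Proof of Lemma 4.7

Here $\lesssim$ and $O(\cdot)$ hide factors $\operatorname{poly}(d,\kappa,\rho,\tau)$, and all iterations lie in $[0,t_*]$. Put
$$\nu^2=\beta^2+1/L,\qquad \zeta=\|F^{\mathsf T}E\|_F+\|EF^{\mathsf T}\|_F .$$
The hypothesis $\log(3S)\le L-2$ implies (4.9), so $\eta\le\nu^2\lesssim(\log L)/L$. Trivially $\ell(t_*)\le\tau\rho^2$. We may therefore assume that $L$ exceeds any fixed polynomial in the parameters of the lemma.

**Step 1: $E$ and $F$ are usually almost orthogonal on both sides.** First,
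$$\|F^{\mathsf T}E\|_F\le\beta\|W_{L:2}^{\mathsf T}E\|_F\le\beta\sqrt\kappa\,\|\nabla_1\|_F .$$
Next, put $j=\min\{L-2,\lceil\beta^{-2}\rceil\}$. For $L-j\le l<L$, (4.5) gives $\|W_{L:l}\|_2\le C$. The identity $\nabla_lW_{L:l}^{\mathsf T}=-W_{L:l+1}^{\mathsf T}EF^{\mathsf T}$ then gives $\|EF^{\mathsf T}\|_F\le C\|\nabla_l\|_F$. Summing the squares over these $j$ layers yields $\|EF^{\mathsf T}\|_F^2\le C\nu^2\mathcal G$. Therefore
$$\zeta^2\lesssim\nu^2\mathcal G,\qquad \sum_{t<t_*}\eta\zeta^2\lesssim\nu^2,\qquad \sum_{t<t_*}\eta(\zeta+\nu^2)\lesssim\nu.\tag{A.2}$$

**Step 2: the lag decreases.** Put
$$N=Z^{\mathsf T}PZ=(F+E)^{\mathsf T}(F+E),\qquad B=Z^{\mathsf T}(I-P)Z\succeq0 .$$
Up to zeros, the eigenvalues of $N$ are $\alpha_1,\dots,\alpha_k$. Since $F^{\mathsf T}Z=F^{\mathsf T}F+F^{\mathsf T}E$, equation (4.7) gives
$$N^+-N=\eta\,(BF^{\mathsf T}F+F^{\mathsf T}FB)+O\big(\eta(\zeta+\nu^2)\big).\tag{A.3}$$
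We also have $\|E\|_F^2=2\mathcal R-\rho^2+\operatorname{tr}N$, and
$$\operatorname{tr}(BF^{\mathsf T}F)=\|(I-P)\nabla_LW_L^{\mathsf T}\|_F^2\le(1+2\beta^2)\|\nabla_L\|_F^2,\qquad \|\nabla_L\|_F\le3\rho^2 .$$
Add twice (4.6) to the trace of (A.3), whose error term has rank at most $Cd$. The terms containing $\nabla_L$ sum to at most $O(\eta\nu^2)$. By the gradient bound,
$$\|E^+\|_F^2\le\Big(1-\frac\eta{2\kappa}\Big)\|E\|_F^2+O\big(\eta(\zeta+\nu^2)\big).$$
Hence, for $t\le t'$,
$$\|E(t')\|_F^2+\frac{\ell(t')-\ell(t)}{2\kappa}\le\|E(t)\|_F^2+O(\nu).\tag{A.4}$$

**Step 3: the Ritz values almost never decrease.** For symmetric $A,A'$, any matrix $H$ of matching size and any Lipschitz function $q$,
$$\|q(A)H-Hq(A')\|_F\le\operatorname{Lip}(q)\,\|AH-HA'\|_F.\tag{A.5}$$
This holds entry by entry in eigenbases of $A$ and $A'$.

Let $w\in(0,1]$. Let $f$ be smooth and non-decreasing, rising from $0$ to $1$ on a subinterval of $[0,\infty)$ of length $w$, with $|f'|\le C/w$ and $|f''|\le C/w^2$. Since $NF^{\mathsf T}=F^{\mathsf T}(FF^{\mathsf T})+O(\zeta)$, inequality (A.5) gives
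$$\operatorname{tr}\big[f'(N)F^{\mathsf T}FB\big]=\operatorname{tr}\big[F^{\mathsf T}f'(FF^{\mathsf T})FB\big]+O(\zeta/w^2)\ge-O(\zeta/w^2).$$
By (A.5) with $H=I$, the gradient of $\operatorname{tr}f(N)$ is $C/w^2$-Lipschitz. Taylor's formula, (A.3) and (A.2) now give, for $t\le t'$,
$$\operatorname{tr}f(N(t'))\ge\operatorname{tr}f(N(t))-O(\nu/w^2).$$

Choose $w\lesssim\sqrt\nu$ so that this error is less than $1$. If $\alpha_i(t)\ge w$, let $f$ rise on $[\alpha_i(t)-w,\alpha_i(t)]$. Then $\operatorname{tr}f(N(t))\ge i$, so $\operatorname{tr}f(N(t'))>i-1$. Thus
$$\alpha_i(t')\ge\alpha_i(t)-w\qquad(t\le t').\tag{A.6}$$
This is also true when $\alpha_i(t)<w$.

**Step 4: the squared lag is close to a sum of Ritz values.** Let $J=\binom FE$. In operator norm, $J^{\mathsf T}J$ is within $2\zeta$ of $N$, and $JJ^{\mathsf T}$ is within $\zeta$ of $\operatorname{diag}(FF^{\mathsf T},EE^{\mathsf T})$. By Weyl's inequality, the eigenvalues of $FF^{\mathsf T}$ and $EE^{\mathsf T}$ together can be matched with $(\alpha_1,\dots,\alpha_k,0,\dots,0)$, with errors at most $3\zeta$.

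Let $\mathcal I\subseteq\{1,\dots,k\}$ be the set of indices matched with $EE^{\mathsf T}$. Then
$$\Big|\,\|E\|_F^2-\sum_{i\in\mathcal I}\alpha_i\Big|\le3d\zeta.\tag{A.7}$$
Call an iteration *slow* if $\zeta\le\sqrt\nu$, and call $\mathcal I$ its *label*. By (A.2), the other iterations contribute $O(\nu)$ to $\ell$.

Let $t\le t'$ be slow iterations with the same label. By (A.6) and (A.7),
$$\|E(t')\|_F^2\ge\|E(t)\|_F^2-O(\sqrt\nu).$$
Then (A.4) gives $\ell(t'+1)-\ell(t)\lesssim\sqrt\nu$. Apply this to the first and last occurrence of each label. If $r$ labels occur before time $t_1\le t_*$, we obtain
$$\ell(t_1)\lesssim(r+1)\sqrt\nu.\tag{A.8}$$
Since $r\le2^k$, we have proved $\ell(t_*)\lesssim2^kL^{-1/5}$.

**Step 5: separated Ritz values allow few labels.** Suppose now that $1/\gamma<2^k$, and let the hidden polynomials also depend on $1/\gamma$. Since $\|N^+-N\|_F\lesssim\eta$, there is $t_1$ with $\eta t_1\gtrsim1$ such that every $\alpha_i$ stays within $\gamma/8$ of $\alpha_i(0)$ up to time $t_1$. Replace $t_1$ by $t_*$ if $t_*$ is smaller.

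For $i<k$, choose a smooth bump $q_i$ that equals $1$ within $\gamma/4$ of $\alpha_i(0)$ and vanishes beyond distance $\gamma/2$. Its first two derivatives can be bounded by $C\gamma^{-2}$. Put $\chi_i=\operatorname{tr}q_i(FF^{\mathsf T})$, and note that $\alpha_i(0)\ge\gamma$.

If $3\zeta\le\gamma/8$, the matching of Step 4 shows that $\chi_i$ is the indicator of $i\notin\mathcal I$, and that its gradient in $F$ vanishes. Otherwise that gradient has norm $O(1)=O(\zeta)$. In both cases, Lemma 4.4 and (A.2) give
$$|\chi_i^+-\chi_i|\lesssim\zeta\|F^+-F\|_F+\|F^+-F\|_F^2\lesssim(\nu\sqrt S+1)\,\eta\mathcal G\lesssim\sqrt{\log L}\;\eta\mathcal G .$$
So each $\chi_i$ has total variation $O(\sqrt{\log L})$ before time $t_1$.

We may assume $3\sqrt\nu\le\gamma/8$. At a slow iteration, the numbers $\chi_i\in\{0,1\}$ then determine the label, except for the index $k$. Thus $r\lesssim\sqrt{\log L}$, and (A.8) gives $\ell(t_1)\lesssim L^{-1/5}$.

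If $t_1=t_*$, we are done. Otherwise $\eta t_1\gtrsim1$, so some $t<t_1$ has $\|E(t)\|_F^2\lesssim L^{-1/5}$. Applying (A.4) from $t$ to $t_*$ gives $\ell(t_*)\lesssim L^{-1/5}$. ∎

### A.5 Proof of Lemma 4.8

We use $O(d)$ events, each with failure probability at most $c\delta/d$. Write $\mathsf p=\operatorname{poly}(d,1/\delta)$.

A uniform $j$-dimensional subspace is the range of a Gaussian matrix $\binom{G_1}{G_2}$, where $G_1$ consists of any $j$ prescribed rows. Each row of $G_1^{-1}$ has norm distributed as $1/|\mathcal N(0,1)|$. A union bound and Markov's inequality give $\|G_2G_1^{-1}\|_F\le\mathsf p$ with the required probability. In particular, every unit vector of the subspace has norm at least $1/\mathsf p$ on the prescribed coordinates. The case $j=k$ bounds $V(P(0))$.

For the gaps we use an interlacing argument from [21]. Write $U=(U'\ u)$, and put $\omega=\min_{i<k}(\lambda_i-\lambda_{i+d-k+1})$. For every real $x$, at most $d-k+1$ eigenvalues of $M$ are at distance less than $\omega/2$ from $x$. They lie in one of the $k$ blocks of $d-k+1$ consecutive indices. Apply the previous paragraph to $U'$ and the complement of each block. We obtain
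$$\|(M-xI)v\|\ge\omega/\mathsf p$$
for every real $x$ and every unit vector $v$ in the range of $U'$.

Let $(\alpha_i',v_i)$ be the Ritz values and unit Ritz vectors for the range of $U'$. Let $(\alpha_i,y_i)$ be those for the range of $U$. Choose each family as a function of its subspace only. The residual $r_i=(M-\alpha_i'I)v_i$ is orthogonal to the range of $U'$, so
$$(\alpha_i-\alpha_i')\langle y_i,v_i\rangle=\langle y_i,r_i\rangle=\langle y_i,u\rangle\langle u,r_i\rangle .$$

Given $U'$, the vector $u$ is uniform on the unit sphere of the orthogonal complement. Given the range of $U$, it is uniform on the unit sphere of that range. The case $j=1$ above therefore gives $|\langle u,r_i\rangle|\ge\|r_i\|/\mathsf p$ and $|\langle y_i,u\rangle|\ge1/\mathsf p$. Hence $|\alpha_i-\alpha_i'|\ge\omega/\mathsf p^3$. Interlacing gives $\alpha_i\ge\alpha_i'\ge\alpha_{i+1}$, which completes the proof. ∎
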